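# Sharp Thresholds and Exact Constants for Fixed-Budget Bayesian Best Arm Identification with Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-budget best-arm identification (BAI) with $n$ pulls and $K$ arms whose means are drawn from a Gaussian prior. Zhu and Qiu (2024) bounded the failure probability and the simple Bayes regret by $\tilde O(\sqrt{K/n})$, without a lower bound. We give a UCB-based algorithm that does not know the prior and attains $O(\sqrt{\log K/n})$ and $O(\sqrt{\log K}/n)$, respectively, once $n/K$ exceeds an explicit constant. For Gaussian noise these thresholds are sharp. Below them the optimal loss is $n^{-\lfloor n/K\rfloor/s+o(1)}$, where $s$ is the ratio of the noise variance to the prior variance. For all but finitely many limits $c>1$ of $n/K$, we determine the optimal simple Bayes regret up to a factor $1+o(1)$. We do the same for the failure probability, in one regime only among algorithms that try every arm.

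## 1 Introduction

In fixed-budget BAI, an agent pulls the arms of a stochastic bandit $n$ times and then names the arm it believes to have the largest mean (Bubeck et al., 2009; Audibert et al., 2010; Karnin et al., 2013). In the Bayesian version, the means are random and the loss is averaged over them. Near ties then make the loss decay polynomially in $n$.

Zhu and Qiu (2024) studied i.i.d. $\mathcal N(\mu_0,\sigma_0^2)$ means with $\sigma^2$-sub-Gaussian noise. Their algorithm RUE, based on upper confidence bounds (UCBs), has failure probability and simple Bayes regret $\tilde O(\sqrt{K/n})$. Huang et al. (2026) later proved a lower bound of order $n^{-1/2}$ on the failure probability, with an explicit constant, for fixed $K$. These results leave open how the difficulty depends on $K$. We address this question for every growth rate of $K$, up to a constant fraction of $n$, and for every fixed ratio $s=\sigma^2/\sigma_0^2$.

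The paper has four contributions. First, we give the optimal linear bound on the probability of a small gap between the two best arms. Second, we propose *Branching UCB Exploration* (BUE), which uses neither $\mu_0$ nor $\sigma_0$. It removes the factor $\sqrt K$ and every factor $\log n$ from the bounds above, and its simple regret decays as $1/n$. Third, we prove lower bounds that match its leading constants, with the one restriction stated in Theorem 5.1(a). Finally, we find the number of pulls per arm at which these rates break down, and the optimal loss below that point. The appendix contains the complete proofs.

## 2 The Factor $\sqrt K$ in Bayesian BAI: A Worst-Case Count

Let $\mu_1,\dots,\mu_K$ be the arm means, with decreasing rearrangement $\mu_{(1)}>\dots>\mu_{(K)}$. Write $i^*$ for the best arm, $\mu_*=\mu_{(1)}$, $\Delta_k=\mu_*-\mu_k$ and $\Delta_{\min}=\mu_{(1)}-\mu_{(2)}$. After at most $n$ pulls the agent returns an arm $J_n$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

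A UCB algorithm pulls arm $k$ about $\Delta_k^{-2}$ times, up to logarithms. The factor $\sqrt K$ in the analysis of RUE comes from bounding $\sum_{k\ne i^*}\Delta_k^{-2}$ by $(K-1)\Delta_{\min}^{-2}$. Under a Gaussian prior, however, a typical gap is about $\sigma_0\sqrt{2\log K}$. A bounded number of pulls therefore rejects a typical arm with polynomially small risk. When $K$ is proportional to $n$, that bounded number has to be found exactly.

### 2.1 Scenario with the Two Best Arms Revealed

Suppose the noise is Gaussian and the agent is told which two arms are best, but not their order. If it splits $B$ pulls evenly between them, it errs with probability $\bar\Phi(\Delta_{\min}\sqrt B/(2\sigma))$. Let $f$ be the density of $\Delta_{\min}/\sigma_0$. Since
$$\int_0^\infty\bar\Phi(y)\,dy=\frac1{\sqrt{2\pi}},\qquad \int_0^\infty y\,\bar\Phi(y)\,dy=\frac14,\tag{1}$$
the failure probability is about $f(0)\sqrt{2s/(\pi B)}$ and the simple regret is about $\sigma_0f(0)s/B$. Our theorems say when an agent without this information reaches these benchmarks, and with which $B$.

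## 3 A Bayesian Formulation with Many Arms

The arms are independent and $\mu_k\sim\mathcal N(\mu_0,\sigma_0^2)$. Given $\mu_k$, the rewards $r_{k,1},r_{k,2},\dots$ are i.i.d. with
$$\mathbb E\big[e^{x(r_{k,1}-\mu_k)}\mid\mu_k\big]\le e^{x^2\sigma^2/2}\quad\text{for all }x\in\mathbb R.$$
The noise law may depend on $k$ and $\mu_k$. By *Gaussian noise* we mean that it is exactly $\mathcal N(0,\sigma^2)$. The failure probability and the simple Bayes regret are
$$e_n=\Pr(J_n\ne i^*),\qquad \mathrm{sr}_n=\mathbb E[\mu_*-\mu_{J_n}].$$

Throughout, $s=\sigma^2/\sigma_0^2>0$ is fixed, $n\to\infty$, and $K=K_n\ge2$ is any sequence with
$$n/K\to c\in(1,\infty].$$

Let $X_{(1)}>X_{(2)}$ be the two largest of $K$ independent standard normals, and let $m_K=\mathbb E X_{(1)}$. Recall that $\pi^{-1/2}\le m_K\le\sqrt{2\log K}$, and that $m_K\sim\sqrt{2\log K}$ as $K\to\infty$.

**Theorem 3.1.** *For all $K\ge2$ and $d\ge0$, the density of $\Delta_{\min}/\sigma_0$ satisfies*
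$$m_K\,e^{-m_Kd-d^2/2}\le f(d)\le m_K.$$

Thus $\Pr(\Delta_{\min}\le\alpha)\le m_K\alpha/\sigma_0$, and no smaller coefficient works. The coefficient in Theorem 3.1 of Zhu and Qiu (2024) has order $(\log K)^{3/2}$.

## 4 Algorithm

Section 4.1 quantifies the cost of abandoning an arm early. Section 4.2 describes BUE.

### 4.1 Estimation

Let $T_k$ be the current number of pulls of arm $k$, and let $\bar r_k(t)$ be the average of its first $t$ rewards. In this subsection and in the appendix we shift and rescale so that $\mu_0=0$, $\sigma_0=1$ and $\sigma^2=s$, and we set $\bar r_k(0)=0$.

To treat both losses together, for $p\in\{0,1\}$ let $h(x)=x^p\mathbf 1\{x>0\}$ and $L_p=\mathbb E\,h(\Delta_{J_n})$. Then $L_0=e_n$ and $L_1=\mathrm{sr}_n$.

Under Gaussian noise, an arm with $t$ pulls and sample mean $z$ has posterior $\mathcal N\big(\frac{tz}{t+s},\frac s{t+s}\big)$. Let $\psi_t(z,y)$ be the expectation of $h(\mu-y)$ under this posterior. It is nondecreasing in $z$ and nonincreasing in $y$.

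**Proposition 4.1.** *Under Gaussian noise, every algorithm, with final pull counts $T_k$, satisfies*
$$L_p\ge\mathbb E\sum_{k\ne J_n}\psi_{T_k}\big(\bar r_k(T_k),\mu_*\big).$$

For bounded $t$ and $z$, and $y$ near $\sqrt{2\log K}$, we have $\psi_t(z,y)=K^{-1-t/s+o(1)}$. Leaving a constant fraction of the arms after $t$ pulls therefore costs about $K^{-t/s}$. Under a near tie, on the other hand, pulls are better spent on the two leaders. Our algorithm first finds out cheaply which situation it is in.

### 4.2 Branching UCB Exploration

Set
$$\lambda=\log n,\qquad N=\lceil n/\lambda^4\rceil,\qquad w=\sigma\lambda\sqrt{2/N},\qquad \ell_p=\tfrac p2\lambda+12\log\lambda .$$
An arm is *settled* once it has $N$ pulls, and its *score* is then $\bar r_k(N)$. Let $\theta$ be the current highest score, with $\theta=-\infty$ if no arm is settled.

For a set $A$ of arms and a level $\ell$, the routine $\mathrm{Explore}(A,\ell)$ uses the index
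$$U_k=\bar r_k(T_k)+\sqrt{2\sigma^2\ell/T_k}.$$
While some unsettled arm of $A$ has $U_k\ge\theta-3w$, it pulls the unsettled arm of $A$ with the largest index. Rewards are kept between calls.

**Algorithm 1: BUE($p$), for $p\in\{0,1\}$.**

1. Pull each arm once.
2. Run $\mathrm{Explore}([K],\ell_0)$.
3. *Duel branch.* If at least two arms are settled and the two highest scores differ by at most $4w$:
   - Run $\mathrm{Explore}([K],\ell_p)$.
   - Call the two arms with the highest scores the *finalists*, and pull them equally often with the remaining budget.
   - Return the finalist with the larger average over these new pulls.
4. *Sweep branch.* Otherwise:
   - While more than $\lceil n/\lambda\rceil$ pulls remain, pull an arm with the fewest pulls, breaking ties in favor of the highest sample mean.
   - Let $A$ consist of the $\min\{K,\lceil n/\lambda^6\rceil\}$ arms with the highest sample means. Run $\mathrm{Explore}(A,\lambda^2)$.
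   - Return the arm with the highest score.

If the budget runs out inside a call, an arbitrary arm is returned. The only inputs are $n$, $K$, $\sigma$ and $p$.

## 5 Analysis

For $x>0$ define
$$\kappa(x)=\begin{cases}x+\frac12&\text{if $x$ is an integer and the noise is Gaussian,}\\ \lfloor x\rfloor+1&\text{otherwise.}\end{cases}$$
The two thresholds are $\kappa_0=\kappa(s/2)$ and $\kappa_1=\kappa(s)$, and $\kappa_0\le\kappa_1$.

When $c<\kappa_p$ is not an integer, put $j=\lfloor c\rfloor$, $x_n=\sqrt{1+s/j}\;\Phi^{-1}(j+1-n/K)$, and
$$S_p=\mathbb E\Big[(X_{(1)}-X_{(2)})^p\;\Phi\big(\sqrt{j/s}\,(x_n-X_{(1)})\big)\Big].$$
Lemma A.4 shows that $S_p=n^{-\lfloor c\rfloor/s+o(1)}$.

We begin with the failure probability. All lower bounds cover randomized algorithms that know the prior.

**Theorem 5.1.**

*(a) If $c>\kappa_0$, then BUE(0) satisfies*
$$e_n\le(1+o(1))\,m_K\sqrt{\frac{2s}{\pi(n-K)}}.$$
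*Under Gaussian noise, the reverse inequality holds for every algorithm that pulls each arm at least once. It holds for all algorithms with $n$ in place of $n-K$.*

*(b) If the noise is Gaussian and $c<\kappa_0$ is not an integer, then BUE(0) satisfies $e_n\le(1+o(1))S_0$, and every algorithm satisfies $e_n\ge(1-o(1))S_0$.*

For the simple Bayes regret, the bounds match among all algorithms in both regimes.

**Theorem 5.2.**

*(a) If $c>\kappa_1$, then BUE(1) satisfies*
$$\mathrm{sr}_n\le(1+o(1))\,\frac{\sigma_0\,m_K\,s}{n-\kappa_0K}.$$
*Under Gaussian noise, the reverse inequality holds for every algorithm.*

*(b) If the noise is Gaussian and $c<\kappa_1$ is neither an integer nor $\kappa_0$, then BUE(1) satisfies $\mathrm{sr}_n\le(1+o(1))\sigma_0S_1$, and every algorithm satisfies $\mathrm{sr}_n\ge(1-o(1))\sigma_0S_1$.*

### 5.1 Discussion

The sequence $K_n$ is arbitrary, so passing to subsequences makes parts (a) uniform in $K$. For each $\epsilon>0$ there is a constant $C=C(s,\epsilon)$ such that BUE(0) and BUE(1), respectively, satisfy
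$$e_n\le C\sqrt{\frac{\log K}n}\ \text{ for all }n\ge(\kappa_0+\epsilon)K,\qquad \mathrm{sr}_n\le C\sigma_0\frac{\sqrt{\log K}}n\ \text{ for all }n\ge(\kappa_1+\epsilon)K.$$

Theorem 5.1 of Zhu and Qiu (2024), whose $\nu$ is our $\sigma$, assumes $n\ge4(K-1)$. Its last term is at least $2Kn^{1-1/(12s)}$, so the bound is informative only for $s<1/12$. In that range $\kappa_0=\kappa_1=1$ and $n\ge2K$, so parts (a) always apply. When $K$ is proportional to $n$, the rate $\tilde O(\sqrt{K/n})$ does not tend to zero, while our rates are $n^{-1/2+o(1)}$ and $n^{-1+o(1)}$.

For larger $s$, the optimal exponent is a staircase in $c$. With Gaussian noise and $s=5/2$, for example, the losses of BUE are asymptotically as follows.

| Pulls per arm | $e_n$ | $\mathrm{sr}_n/\sigma_0$ |
|---|---|---|
| $1<c<2$ | $n^{-2/5+o(1)}$ | $n^{-2/5+o(1)}$ |
| $2<c<3$ | $m_K\sqrt{5/(\pi(n-K))}$ | $n^{-4/5+o(1)}$ |
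| $c>3$ | $m_K\sqrt{5/(\pi(n-K))}$ | $5m_K/(2(n-2K))$ |

In Theorem 5.2(a) the threshold is $\kappa_1K$, but only $\kappa_0K$ is deducted from the budget. Without a near tie, the best arm must be found with error about $1/n$, which takes $\kappa_1K$ pulls. A near tie has probability about $n^{-1/2}$. In that case a conditional error of about $n^{-1/2}$ is enough, and this takes only $\kappa_0K$ pulls.

### 5.2 Proof Outline

For the upper bounds, step 2 costs $o(n)$ pulls and detects a near tie with probability $1-o(1)$. The duel branch then reaches the benchmark of Section 2.1. In the sweep branch, the main risk is that the best arm is left behind after $j$ pulls. Below the threshold this risk is $S_p$, and above it the risk is negligible.

For the lower bounds, a two-point test bounds the loss in terms of the number of pulls of the two best arms. Proposition 4.1 limits how many pulls can be withheld from the other arms. Below the threshold, we minimize the sum in that proposition over all allocations, for each realization of the rewards.

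## 6 Related Work

UCB exploration for fixed-budget BAI goes back to Audibert et al. (2010), and our model is that of Zhu and Qiu (2024). Atsidakou et al. (2022) analyzed Bayesian elimination and proved a two-arm lower bound. Nguyen et al. (2025) analyzed fixed allocations. For i.i.d. priors and uniform allocation, their bound has order $K^{5/2}/\sqrt n$.

The sharpest earlier results that we know keep $K$ fixed. Komiyama et al. (2024) determined the Bayes simple regret for Bernoulli arms within a factor 4.8. From them we take the ideas of a short first stage followed by a long comparison, and of swapping the two best arms in the lower bound. Huang et al. (2026) identified the gap density at zero as the hardness parameter. For fixed $K$, the lower bound in Theorem 5.1(a) is a case of theirs. Our contribution is the regime of growing $K$, including the thresholds, the budget deductions and the loss $S_p$.

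For many arms with fixed means, Li et al. (2023) showed that a budget linear in $K$ keeps the success probability of greedy sampling away from zero. Our sweep discards low sample means in the manner of distilled sensing (Haupt et al., 2011) and sequential halving (Karnin et al., 2013). Lemma A.1 is a standard peeling bound, as in Garivier and Cappé (2011).

## 7 Conclusions

Under a Gaussian prior, the number of arms costs only a factor of order $\sqrt{\log K}$ once $n/K$ passes an explicit threshold. Below the threshold the optimal exponent moves in steps. An algorithm that does not know the prior attains both behaviors.

Some cases remain open. For $\kappa_0<c<\infty$, we do not rule out that leaving arms unpulled improves $e_n$ by a constant factor, though it can gain at most $\sqrt{c/(c-1)}$. We do not describe the transitions at the finitely many excluded values of $c$, or non-Gaussian priors. Our guarantees concern BUE rather than RUE. Its logarithmic factors are chosen for the asymptotic proof, and we make no empirical claims.

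## A Appendix

### A.1 Proof of Theorem 3.1

The joint density of the two largest order statistics gives
$$f(d)=K(K-1)\int\phi(x+d)\,\phi(x)\,\Phi(x)^{K-2}\,dx .$$
Integration by parts yields $f(0)=K\int\phi\,d\Phi^{K-1}=K\int x\phi\,\Phi^{K-1}dx=m_K$. With $v=x+d/2$, the integrand equals $e^{-d^2/4}\phi(v)^2\Phi(v-d/2)^{K-2}$. Hence $f(d)\le f(0)$.

Next, $f(d)=m_K\,\mathbb Ee^{-dY-d^2/2}$, where $Y$ has density $K(K-1)\phi^2\Phi^{K-2}/m_K$. Integrating by parts again,
$$m_K\,\mathbb EY=K\int(x^2-1)\,\phi\,\Phi^{K-1}dx=\mathbb EX_{(1)}^2-1\le m_K^2,$$
because $\operatorname{Var}X_{(1)}\le1$ by the Gaussian Poincaré inequality. Jensen's inequality finishes the proof. ∎

### A.2 Proof of Proposition 4.1

Let $M_k=\max_{i\ne k}\mu_i$. Then $h(\Delta_{J_n})\ge\sum_{k\ne J_n}h(\mu_k-M_k)$, since only $k=i^*$ can contribute.

Given the history and the algorithm's randomness, the means are independent and have the posteriors of Section 4.1. Conditioning also on $M_k$, the expectation of $h(\mu_k-M_k)$ is $\psi_{T_k}(\bar r_k(T_k),M_k)$. The claim follows from $M_k\le\mu_*$. ∎

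### A.3 Proof of the Upper Bounds in Theorems 5.1 and 5.2

From now on $n$ is large. Asymptotic terms are deterministic and may depend on $s$ and the sequence $K_n$. The lemmas and facts used below are in Sections A.5 and A.6.

Put $a=(p+1)/2$, $B_0=n-K$ and $B_1=n-\kappa_0K$. By (1), the leading terms in parts (a) are
$$R_p=m_K\,(4s/B_p)^a\int_0^\infty y^p\,\bar\Phi(y)\,dy .$$
Note that $w=\Theta(\lambda^3n^{-1/2})$.

Let $b=\sqrt{2\lambda}$, and define $u\in[-\infty,b]$ by $\bar\Phi(u)=\min\{1,\lambda^2/K\}$. Call $K$ *large* if $K>n/\lambda^6$, as is always the case when $c<\infty$. For large $K$, Fact 2 gives $u^2=2\lambda+O(\log\lambda)$, so $u=b-o(1)$. For all $K$, Fact 2 gives
$$K\bar\Phi(u-1/\lambda)\le2\lambda^2,\qquad K\sup_{y\ge u-1/\lambda}\phi(y)=O(\lambda^{5/2}).\tag{2}$$

Arm $k$ is *$\ell$-covered* if $\bar r_k(t)+\sqrt{2s\ell/t}\ge\mu_k$ for all $1\le t\le n$. It is *loud* if $\bar r_k(t)\ge\lambda^{1/4}$ for some $t\le n$. Let $\hat F_t$ be the empirical distribution function of $\bar r_1(t),\dots,\bar r_K(t)$, and let $F_t$ be the distribution function of $\mathcal N(0,1+s/t)$. These definitions refer to the full reward sequences, whether or not they are observed.

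Let $\mathcal E$ be the event that the following hold.

- **(E1)** $|\mu_k|\le2b$ and $|\bar r_k(t)-\mu_k|\le\lambda\sqrt{2s/t}$ for all $k$ and $1\le t\le n$.
- **(E2)** At most $4\lambda^2$ arms have $\mu_k\ge u-1/\lambda$. If $K>\lambda^2$, at least two $\ell_0$-covered arms have $\mu_k\ge u$.
- **(E3)** At most $n/\lambda^6$ arms are loud.
- **(E4)** If the noise is Gaussian and $c<\infty$, then $\|\hat F_t-F_t\|_\infty\le n^{-1/3}$ for all integers $1\le t\le s$.

On $\mathcal E$ we have $u\le\mu_{(2)}\le\mu_*\le2b$, and all gaps are at most $4b$. By Lemma A.2, the complement $\bar{\mathcal E}$ contributes $o(1/n)$ to $L_p$. It remains to bound the loss on $\mathcal E$.

**The duel branch.** By Lemma A.3(i), $\theta\ge u-w$ after step 2. Entering this branch therefore implies the event $\mathcal T$ that two means are at least $u-6w$ and differ by at most $6w$. By (2) and union bounds over pairs and triples,
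$$\Pr(\mathcal T)=O(\lambda^{15/2}n^{-1/2}),\qquad \Pr\big(\mu_*\ge u,\ \mu_*-\mu_{(3)}\le2w\big)\le n^{-1+o(1)}.\tag{3}$$
The second event is empty if $K=2$. The first bound shows that this branch always contributes $O(\lambda^8n^{-1/2})$.

Now suppose that $p=0$ or $c>\kappa_0$, so that $B_p=\Omega(n)$. By Lemma A.3, on $\mathcal E$ each finalist gets at least $n'$ new pulls, for a deterministic $n'=(1-o(1))B_p/2$.

If $i^*$ is $\ell_p$-covered, then it is settled. If it is settled but is not a finalist, both finalists have gaps at most $2w$. An error therefore falls into one of four cases.

1. *Arm $i^*$ is not $\ell_p$-covered.* The event $\mathcal T$ depends only on the means. By Lemma A.1, this case contributes at most $(4b)^p\Pr(\mathcal T)\cdot9\lambda^2e^{-\ell_p}=O(\lambda^{-2}n^{-a})$.
2. *$\Delta_{J_n}\le2w$ and $\mu_*-\mu_{(3)}\le2w$.* By (3), this contributes at most $(2w)^pn^{-1+o(1)}=o(n^{-a})$.
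3. *Arm $i^*$ is a finalist and loses to an arm with gap above $2w$.*
4. *The finalists are the two best arms and $i^*$ loses.*

In cases 3 and 4 we drop $\mathcal E$ and keep only the requirement of at least $n'$ new pulls, which is decided before the duel starts. Given the means and the past, the differences of the new rewards are i.i.d. with $2s$-sub-Gaussian noise. Hence $i^*$ loses to an arm with gap $d$ with probability at most $\Psi_{n'}(d\sqrt{n'/(2s)})$, where $\Psi$ is defined in Fact 3.

Case 3 thus contributes $e^{-\Omega(\lambda^6)}$. By Theorem 3.1, Fact 3 and the reverse Fatou lemma, case 4 contributes at most
$$m_K\,(2s/n')^a\int_0^\infty y^p\,\Psi_{n'}(y)\,dy\le(1+o(1))R_p .$$
So the duel branch contributes at most $(1+o(1))R_p$.

**The sweep branch.** By Lemma A.3(ii), the last call ends within the budget. By (E1), every arm is $\lambda^2$-covered. Lemma A.3(i) then gives
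$$\mu_{J_n}\ge\max_{k\in A}\mu_k-2w.\tag{4}$$

Suppose that $i^*\in A$ and $J_n\ne i^*$. Then $\Delta_{\min}\le\Delta_{J_n}\le2w$. If the two best arms were both $\ell_0$-covered, step 2 would have settled both. The two highest scores would then have been in $[\mu_*-3w,\mu_*+w]$, and the duel branch would have been taken. So one of these two arms is not $\ell_0$-covered. By Theorem 3.1 and Lemma A.1, this case contributes at most
$$(2w)^{p+1}m_K\cdot18\lambda^{-10}=o(m_Kn^{-a}).$$

Let $Q_p$ be the remaining contribution, from $i^*\notin A$. It is zero unless $K$ is large, which we now assume.

For a fixed integer $j\ge0$ and $x\in[-\infty,\infty)$, call $(j,x)$ *affordable* if, on $\mathcal E$,
$$jK+\#\{i:\bar r_i(j)>x\}\le n-2n/\lambda .$$
We claim that every arm $k$ with $\bar r_k(j)>x$ then has more than $j$ pulls after the sweep. This is clear for $j=0$.

Suppose it fails for some $k$ with $j\ge1$. Then every pull of the sweep went either to an arm with fewer than $j$ pulls, or to an arm $i$ with exactly $j$ pulls and $\bar r_i(j)\ge\bar r_k(j)>x$. Including steps 1 and 2, at most $n-2n/\lambda+O(n/\lambda^2)$ pulls were made. This contradicts the stopping rule of the sweep and proves the claim.

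By (E3), every arm whose sample mean after the sweep is at least $\lambda^{1/4}$ belongs to $A$. Therefore $k\notin A$ implies the event
$$\mathcal M_k=\{\bar r_k(j)\le x\}\cup\{\bar r_k(t)<\lambda^{1/4}\text{ for some }t>j\}.$$
These events are independent given the means. For $\mu_k\ge u$, Fact 1 gives
$$\Pr(\mathcal M_k\mid\mu)\le\Pr(\bar r_k(j)\le x\mid\mu)+n^{-(j+1)/s+o(1)}.\tag{5}$$

**Parts (a).** Take $j=\lfloor as\rfloor$, so that $(j+1)/s>a$. If $\kappa_p=j+1$, then $(j,-\infty)$ is affordable and the first term in (5) is zero.

Otherwise the noise is Gaussian, $j=as$ and $c>j+\frac12$. Choose a constant $x<0$ with $j+1-F_j(x)<c$. Then $(j,x)$ is affordable, by (E4) if $c<\infty$ and trivially if $c=\infty$. The first term in (5) is at most $e^{-a(u-x)^2/2}=n^{-a}e^{-\Omega(b)}$.

In both cases, multiplying (5) by $(4b)^p$ gives $Q_p=o(n^{-a})$. Adding the contributions yields $L_p\le(1+o(1))R_p$.

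**Parts (b).** Take $j=\lfloor c\rfloor$ and $x=x_n+\lambda^{-3/4}$. We have $F_j(x_n)=j+1-n/K$, and $x_n$ is bounded. By (E4),
$$\#\{i:\bar r_i(j)>x\}\le n-jK-\Omega(n\lambda^{-3/4}),$$
so $(j,x)$ is affordable. The first term in (5) equals $\Phi(\sqrt{j/s}\,(x-\mu_k))$, which is at most $n^{-j/s+o(1)}$. Lemma A.4(i)–(ii) now gives $Q_0\le(1+o(1))S_0$.

For $p=1$, (4) gives $\Delta_{J_n}\le\Delta_{\min}+2w$ unless the second-best arm is also outside $A$. Hence
$$Q_1\le(1+o(1))S_1+n^{o(1)}\big(n^{-(j+1)/s}+n^{-1/2-j/s}+n^{-2j/s}\big)=(1+o(1))S_1 .$$

The other contributions are $O(m_Kn^{-a})$, except when $p=1$ and $c<\kappa_0$, where they are $O(\lambda^8n^{-1/2})$. In either case they are $o(S_p)$ by Lemma A.4(ii). ∎

### A.4 Proof of the Lower Bounds in Theorems 5.1 and 5.2

The noise is Gaussian, the algorithm is arbitrary, and $T_k$ denotes a final pull count.

**Parts (a).** Let $T_{\rm top}$ be the total number of pulls of the two best arms. For every integer $B\ge1$,
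$$\Pr\big(J_n\ne i^*\text{ or }T_{\rm top}>B\mid\Delta_{\min}=d\big)\ge\bar\Phi\big(d\sqrt{B/(4s)}\big).\tag{6}$$

To prove this, condition on the unordered pair $\{i,k\}$ of best arms, on $\mu_{(1)}$ and $\mu_{(2)}$, and on all other means. The two possible assignments are equally likely. Build a test between them as follows. Run the algorithm until it ends or requests pull number $B+1$ from the pair. Add pulls of $i$ until the pair has exactly $B$ pulls. Declare $J_n$ best if the algorithm ended with $J_n\in\{i,k\}$, and declare $i$ best otherwise. This test errs only on the event in (6).

Whichever arm of the pair is pulled, the log-likelihood ratio of the true assignment to the false one has a conditionally $\mathcal N(d^2/(2s),d^2/s)$ increment. Other pulls leave it unchanged. Its final law is therefore $\mathcal N(Bd^2/(2s),Bd^2/s)$. The optimal test errs when this ratio is negative, which gives (6).

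Fix $C>0$, take $B=\Theta(n)$, and let $d_0=C\sqrt{4s/B}$. Since $m_Kd_0\to0$, Theorem 3.1 and (6) give
$$L_p\ge(1-o(1))\,m_K\Big(\frac{4s}B\Big)^a\int_0^Cy^p\,\bar\Phi(y)\,dy-d_0^p\Pr(T_{\rm top}>B,\ \Delta_{\min}\le d_0).\tag{7}$$
The last term vanishes for $B=n$. It also vanishes for $B=n-K+2$ if every arm is pulled. Letting $C\to\infty$ after $n\to\infty$ proves the lower bounds in Theorem 5.1(a), and in Theorem 5.2(a) when $c=\infty$.

Now let $p=1$ and $\kappa_1<c<\infty$. We may assume $L_1\le R_1=O(m_K/n)$, since otherwise there is nothing to prove. Call arm $k$ *exposed* if either

- $T_k<s/2$ and $\bar r_k(T_k)\ge-\lambda^{1/5}$, or
- $T_k=s/2$ and $\bar r_k(T_k)\ge\lambda^{-1/5}$.

By Lemma A.4(iii) and monotonicity, an exposed arm has $\psi_{T_k}(\bar r_k(T_k),b)\ge n^{-3/2}e^{\lambda^{1/4}}$. Let $\mathcal X$ be the event that at least $K/\lambda$ arms are exposed. Proposition 4.1 gives
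$$L_1\ge(K/\lambda-1)\,n^{-3/2}e^{\lambda^{1/4}}\Pr(\mathcal X,\ \mu_*\le b).$$
Hence $\Pr(\mathcal X,\mu_*\le b)=o(n^{-1/2})$. Moreover,
$$\Pr(\mu_*>b,\ \Delta_{\min}\le d_0)\le K^2\,\bar\Phi(b)\,\phi(b-d_0)\,d_0=O(d_0/b)=o(n^{-1/2}).$$

On $\mathcal E\setminus\mathcal X$, (E4) shows that all but $o(K)$ arms have $T_k\ge\lceil s/2\rceil$. If $s/2$ is an integer, then $K/2-o(K)$ arms have $\bar r_k(s/2)\ge\lambda^{-1/5}$, and all but $o(K)$ of these have $T_k\ge s/2+1$. In both cases, any $K-2$ arms receive at least $\kappa_0K-o(K)$ pulls.

So $T_{\rm top}\le B$ on $\mathcal E\setminus\mathcal X$, for a deterministic integer $B=(1+o(1))B_1$. For this $B$, the last term of (7) is $o(1/n)$. Letting $C\to\infty$ gives $L_1\ge(1-o(1))R_1$.

**Parts (b).** Let $j=\lfloor c\rfloor$, so that $1\le j\le s$. Put $x=x_n-\lambda^{-3/4}$ and
$$g(y)=\int_{-\infty}^x\psi_j(z,y)\,dF_j(z)=\mathbb E\Big[h(\mu_1-y)\,\Phi\big(\sqrt{j/s}\,(x-\mu_1)\big)\Big],$$
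where $\mu_1\sim\mathcal N(0,1)$ is the mean of arm 1. We claim that on $\mathcal E$, uniformly in $y\in[u,2b]$,
$$\sum_{k\ne J_n}\psi_{T_k}(\bar r_k(T_k),y)\ge(1-o(1))\,Kg(y).\tag{8}$$

First suppose that at least $K/\lambda$ arms have $T_k<j$. By (E4), at least $K/(2\lambda)$ of them differ from $J_n$ and have sample mean at least $-\lambda^{1/5}$. By Lemma A.4(iii), each contributes at least $n^{1/s-o(1)}\psi_j(x,y)$. Since $\psi_j(x,y)\ge g(y)$, (8) holds.

Otherwise, the constraint $\sum_kT_k\le n$ shows that the number of arms $k\ne J_n$ with $T_k=j$ is at least
$$(j+1)(K-K/\lambda)-n-1=KF_j(x_n)-O(K/\lambda)\ge K\hat F_j(x).$$
Their contribution is at least that of the $K\hat F_j(x)$ smallest values among $\bar r_1(j),\dots,\bar r_K(j)$. By (E4) and integration by parts, the latter is
$$K\int_{(-\infty,x]}\psi_j(z,y)\,d\hat F_j(z)\ge K\big(g(y)-2n^{-1/3}\psi_j(x,y)\big).$$
Lemma A.4(iii) gives
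$$g(y)\ge\big(F_j(x)-F_j(x-1)\big)\psi_j(x-1,y)\ge e^{-O(b)}\psi_j(x,y).$$
The subtracted term is therefore $o(g(y))$, which proves (8).

We have $g\le1$ on $[u,2b]$ and $K\Pr(\bar{\mathcal E})=O(n^{-2})$. Proposition 4.1 and (8) thus give
$$L_p\ge(1-o(1))\,K\,\mathbb E[g(\mu_*);\ u\le\mu_*\le2b]-O(n^{-2}).$$
On $[u,2b]$, the density $K\phi\,\Phi^{K-1}$ of $\mu_*$ is at least $\Phi(u)=1-o(1)$ times the density of $M_1=\max_{k\ge2}\mu_k$. We may therefore replace $\mu_*$ by $M_1$. By independence and symmetry,
$$K\,\mathbb E[g(M_1);\ u\le M_1\le2b]=\mathbb E\Big[\Delta_{\min}^p\,\Phi\big(\sqrt{j/s}\,(x-\mu_*)\big);\ u\le\mu_{(2)}\le2b\Big].$$
Restricting to $\mathcal E$ and using Lemmas A.2 and A.4(i), this is at least $(1-o(1))S_p-o(1/n)$. Finally, $1/n=o(S_p)$ by Lemma A.4(ii). ∎

### A.5 Lemmas

**Lemma A.1.** *Let $1\le\ell\le\lambda$. Given the means, an arm fails to be $\ell$-covered with probability at most $9\lambda^2e^{-\ell}$.*

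*Proof.* Let $\rho=1+1/\ell$. At most $1+2\ell\lambda\le3\lambda^2$ blocks $[\rho^i,\rho^{i+1})$ cover $[1,n]$. A failure in block $i$ requires the noise sum to fall below $-\sqrt{2s\ell\rho^i}$ by time $\rho^{i+1}$. By Fact 1, this has probability at most $e^{-\ell/\rho}\le e^{1-\ell}$. ∎

**Lemma A.2.** *We have $\Pr(\bar{\mathcal E})=O(n^{-3})$ and $\mathbb E[1+\mu_{(1)}-\mu_{(K)};\,\bar{\mathcal E}]=O(n^{-3/2}\sqrt\lambda)$.*

*Proof.* (E1) fails with probability at most $2Kn^{-4}+2Kne^{-\lambda^2}$.

(E2) is trivial if $K\le\lambda^2$. Otherwise its two counts are sums of independent indicators. Their means are at most $2\lambda^2$ by (2), and at least $\lambda^2/2$ by Lemma A.1, respectively. Chernoff bounds give failure probability $e^{-\Omega(\lambda^2)}$.

A loud arm has its mean, or one of its noise averages, at least $\lambda^{1/4}/2$. By Fact 1, this has probability at most $e^{-\sqrt\lambda/8}+e^{-\sqrt\lambda/(8s)}=o(\lambda^{-6})$. By Hoeffding's inequality, (E3) fails with probability $e^{-\Omega(n/\lambda^{12})}$.

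By Fact 4, (E4) fails with probability $e^{-\Omega(n^{1/3})}$.

The second claim follows from the Cauchy–Schwarz inequality and $\mathbb E\max_k\mu_k^2=O(\lambda)$. ∎

**Lemma A.3.** *On $\mathcal E$, the following hold when calls are allowed to run to completion.*

*(i) Every score is within $w$ of the arm's mean. After $\mathrm{Explore}(A,\ell)$, every $\ell$-covered $k\in A$ has $\theta\ge\mu_k-w$, and is settled if $\Delta_k\le2w$.*

*(ii) The calls in steps 2 and 4 use $O(n/\lambda^2)$ pulls.*

*(iii) In the duel branch, at most $n-B_p+o(n)$ pulls precede the duel.*

*Proof.* (i) The first claim is (E1) with $t=N$. It implies $\theta\ge\mu_k-w$ for settled arms. A covered arm of $A$ that remains unsettled has $\mu_k\le U_k<\theta-3w\le\mu_*-2w$.

(ii) and (iii). If $K\le\lambda^2$, all calls together use at most $KN=O(n/\lambda^2)$ pulls. So let $K>\lambda^2$, and take an $\ell_0$-covered arm with mean at least $u$.

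In step 2, while this arm is unsettled, the pulled index is at least $u$. Once it is settled, and in any case after step 2, we have $\theta\ge u-w$. Thus every pull in every call goes to an arm with index at least $u-4w$.

Arms with $\mu_k\ge u-1/\lambda$ receive at most $4\lambda^2N=O(n/\lambda^2)$ pulls in calls. All levels are at most $\lambda^2$, so any other arm has index at most $u-1/\lambda+2\lambda\sqrt{2s/t}$ after $t$ pulls. Since $4w\le1/(2\lambda)$, a call pulls it only when $t\le32s\lambda^4$.

Hence any set of at most $\lceil n/\lambda^6\rceil$ arms receives $O(n/\lambda^2)$ pulls in calls. This covers step 4, the loud arms, and all arms if $K$ is not large.

For large $K$, an arm that is not loud and has $t$ pulls is pulled at level $\ell$ only if
$$\lambda^{1/4}>\bar r_k(t)\ge u-4w-\sqrt{2s\ell/t}.$$
For $\ell=\ell_0$ the right side is $(1-o(1))b$, so this is impossible. That proves (ii), and (iii) for $p=0$.

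For $\ell=\ell_1$ the right side is $b\big(1-\sqrt{s/(2t)}\big)-o(1)$, uniformly in $t\ge1$. This forces $t\le s/2$, so the arm ends with at most $\lfloor s/2\rfloor+1$ pulls. If $t=s/2$, it also forces $\bar r_k(t)\ge-o(1)$. Under Gaussian noise at most $K/2+o(n)$ arms satisfy this, by (E4) if $c<\infty$ and trivially otherwise. The total is at most $\kappa_0K+o(n)$. ∎

**Lemma A.4.** *Let the noise be Gaussian and $c<\infty$. In (i) and (ii), let $c<\kappa_p$ be a non-integer and $j=\lfloor c\rfloor$.*

*(i) Uniformly in $y\in[u,2b]$,*
$$\Phi\big(\sqrt{j/s}\,(x_n\pm\lambda^{-3/4}-y)\big)=(1+o(1))\,\Phi\big(\sqrt{j/s}\,(x_n-y)\big).$$

*(ii) $\log S_p=-(j/s)(\lambda-x_nb)+o(b)$. If $q\in\{0,1\}$ and $c<\kappa_q$, then $S_p\ge n^{-(q+1)/2}e^{\Omega(b)}$.*

*(iii) Uniformly in $0\le t\le s$, $|z|\le\lambda^{1/5}$ and $y\in[u,2b]$,*
$$\log\psi_t(z,y)=-\Big(1+\frac ts\Big)\frac{y^2}2+\frac ts\,zy+O(z^2+\log\lambda).$$

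*Proof.* (i) By Fact 2, the logarithmic derivative with respect to the shift is $O(b)$, and $b\lambda^{-3/4}\to0$.

(ii) For $y\in\{u,b\}$, Fact 2 gives
$$\log\Phi\big(\sqrt{j/s}\,(x_n-y)\big)=-(j/s)(\lambda-x_nb)+o(b).$$
For the upper bound on $S_p$, use $\mu_*\ge u$ and $\Delta_{\min}\le4b$ on $\mathcal E$. The complement is negligible by Lemma A.2, since $j/s\le1$. For the lower bound, Theorem 3.1 and $K\bar\Phi(b)\to0$ show that $\mu_*\le b$ and $\Delta_{\min}\ge1/(2b)$ hold together with probability at least $\frac12-o(1)$.

If $c<\kappa_q$, then either $j<(q+1)s/2$, or $j=(q+1)s/2$ and $c<j+\frac12$. In the second case $x_n$ has a positive limit. Either way the last claim follows.

(iii) Apply the last estimate of Fact 2 at $\zeta=\big(y-\frac{tz}{t+s}\big)\sqrt{1+t/s}=\Theta(b)$, and expand $\zeta^2$. ∎

### A.6 Some Properties

**Fact 1 (maximal inequalities).** Let $W_t$ be the partial sums of i.i.d. centered $s$-sub-Gaussian variables. For $x,y,T>0$,
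$$\Pr(\exists t\le T:W_t\ge x)\le e^{-x^2/(2sT)},\qquad \Pr(\exists t\ge T:W_t\ge ty)\le e^{-Ty^2/(2s)}.$$
Both follow from Ville's inequality for $\exp(\gamma W_t-\gamma^2st/2)$, with $\gamma=x/(sT)$ and $\gamma=y/s$.

**Fact 2 (Gaussian tails).** For real $x$, $\sup_{y\ge x}\phi(y)\le(1+\max\{x,0\})\bar\Phi(x)$. For $x>0$, $\bar\Phi(x)\le\phi(x)/x$. For a standard normal $Z$ and $\zeta\ge2$, $\log\mathbb E\,h(Z-\zeta)=-\zeta^2/2+O(\log\zeta)$.

**Fact 3 (uniform normal approximation).** Let $\Psi_T(y)$ be the supremum of $\Pr(W_t\ge y\sqrt t)$ over $t\ge T$ and over all centered 1-sub-Gaussian increment laws. For $y>0$,
$$\Psi_T(y)\le e^{-y^2/2},\qquad\limsup_{T\to\infty}\Psi_T(y)\le\bar\Phi(y).$$
The first bound follows from Fact 1. For the second, the variances are at most 1 and the third absolute moments are uniformly bounded. From any sequence of laws, extract a subsequence whose variances tend to some $v$. If $v=0$, Chebyshev's inequality gives the limit $0$. Otherwise Lyapunov's theorem gives the limit $\bar\Phi(y/\sqrt v)\le\bar\Phi(y)$.

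**Fact 4 (Massart, 1990).** The empirical distribution function $\hat F$ of $K$ i.i.d. draws from $F$ satisfies $\Pr(\|\hat F-F\|_\infty>\epsilon)\le2e^{-2K\epsilon^2}$ for all $\epsilon>0$.
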